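\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The conditional RIP of the Paley matrix]{A short proof of the conditional restricted isometry property of the Paley matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Satake showed that, under the Paley graph conjecture, the Paley matrix has the restricted isometry property (RIP) beyond the square-root bottleneck.
We give a short proof which does not use the flat RIP or any multiscale decomposition: we repeat the proof of Gershgorin's theorem with the $\ell$ largest coordinates of an eigenvector in place of the largest one.
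All exponents are preserved, and a logarithmic factor is replaced by an absolute constant.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect-intro}
A sparse signal can be recovered from few linear measurements when the measurement matrix nearly preserves the lengths of sparse vectors~\cite{Ca2008}.
The following definition makes this requirement precise.

\begin{definition}[Restricted isometry property, RIP]
A complex $M\times N$ matrix $\Phi$ has the {\it $(K,\delta)$-RIP} if
\begin{equation}
  \bigl|\,\|\Phi\mathbf{z}\|^2-\|\mathbf{z}\|^2\bigr|\leq\delta\|\mathbf{z}\|^2
\end{equation}
whenever the support of $\mathbf{z}\in\mathbb{C}^N$ has size at most $K$, the norm being Euclidean.
\end{definition}

One usually asks in addition that $K\leq M$ and $\delta<1$. The parameters obtained below satisfy both conditions once the matrix is large enough.

If the columns of $\Phi$ are unit vectors whose pairwise inner products have modulus at most $\mu$, then Gershgorin's circle theorem gives the $(K,(K-1)\mu)$-RIP.
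For $N\geq 2M$ the Welch bound~\cite{W1974} forces $\mu=\Omega(M^{-1/2})$, so this argument stops at $K=O(\sqrt{M})$.
This is the {\it square-root bottleneck}.
Explicit matrices which pass it were first found by Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK2011}, and a recent preprint of K\"ummerle and Mixon~\cite{KM2026} reaches $K=M^{2/3-o(1)}$.

The {\it Paley matrix} is conjectured to allow $K$ nearly linear in $M$ (\cite{BFMW2013}), but we know of no unconditional proof that it passes the bottleneck.
Bandeira, Mixon and Moreira~\cite{BMM2017} gave a conditional proof for primes $p\equiv1\pmod 4$.
Satake~\cite{S2021} then treated all large primes, assuming the {\it Paley graph conjecture}.

Both proofs first verify the {\it flat RIP}, an estimate for indicator vectors, by a case analysis.
They then quote the theorem of \cite{BDFKK2011}, \cite{BFMW2013} that the flat RIP implies the RIP.
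Most of the work lies in that theorem, which is proved by a multiscale argument and costs a factor of order $\log K$.
As explained in \cite{KM2026}, it can be replaced by Lev's converse to the expander mixing lemma~\cite{L2015}, but that result also rests on a decomposition into scales and also loses a logarithm.
Nikiforov's cut-norm inequality~\cite{N2009} avoids scales, but here it would yield only half of the gain in the exponent; see Remark~\ref{rmk-credit}.

This paper proves Satake's theorem directly, with his exponents and without the logarithm.
The whole passage through the flat RIP is replaced by Lemma~\ref{lem-eigen}, whose proof uses only the triangle inequality.
Apart from basic linear algebra, the one fact we quote is the value of the quadratic Gauss sum.
We also shorten the proof of the second result of \cite{S2021}, which bounds transitive subtournaments of the Paley tournament in terms of the RIP.

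Section~\ref{sect-prelim} fixes notation and states the conjecture.
The RIP is proved in Section~\ref{sect-main1}, and tournaments are treated in Section~\ref{sect-main2}.

\section{Preliminaries}
\label{sect-prelim}
Let $p$ be an odd prime, and let $Q_p$ be the set of non-zero squares in $\mathbb{F}_p$.
We write $\chi$ for the Legendre symbol, with $\chi(0)=0$, and put $\psi(x):=e^{2\pi i x/p}$.
Set $\zeta:=1$ if $p\equiv1\pmod4$ and $\zeta:=i$ if $p\equiv3\pmod4$.
Gauss's formula (see e.g. \cite[Chapter 5]{LN1994}) states that
\begin{equation}
\label{eq-gauss}
  \sum_{x\in\mathbb{F}_p}\psi(ax^2)=\zeta\chi(a)\sqrt{p}
  \qquad(a\in\mathbb{F}_p,\ a\neq0).
\end{equation}

\begin{definition}[Paley matrix, \cite{BMM2017}, \cite{S2021}]
The {\it Paley matrix} $\Phi_p$ has $(p+1)/2$ rows, indexed by $\{0\}\cup Q_p$, and $p+1$ columns, indexed by $V:=\mathbb{F}_p\cup\{\infty\}$.
Its columns are the unit vectors
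\[
  \phi_s:=\frac{1}{\sqrt p}\Bigl(1,\ \bigl(\sqrt2\,\psi(bs)\bigr)_{b\in Q_p}\Bigr)^{T}
  \quad(s\in\mathbb{F}_p),
  \qquad
  \phi_\infty:=(\zeta,0,\ldots,0)^{T}.
\]
\end{definition}

Following \cite{S2021}, we say that $p$ has the {\it property $\mathcal{P}(\alpha,\beta)$} if
\begin{equation}
\label{eq-pgc}
  \Bigl|\sum_{s\in S,\,t\in T}\chi(s-t)\Bigr|\leq p^{-\beta}|S||T|
\end{equation}
for all $S,T\subset\mathbb{F}_p$ of size greater than $p^\alpha$.
This property is preserved when $\beta$ is decreased.

\begin{conjecture}[Paley graph conjecture, see \cite{CG1988}]
\label{conj-pgc}
Given $0<\alpha\leq1$, there are $\beta(\alpha)>0$ and $p(\alpha)>0$ such that every prime $p>p(\alpha)$ has the property $\mathcal{P}(\alpha,\beta(\alpha))$.
\end{conjecture}

\section{Proving the RIP of the Paley matrix}
\label{sect-main1}
Our main result is the following.

\begin{theorem}
\label{thm-main1}
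Let $\alpha,\beta>0$, and let $p$ be an odd prime with the property $\mathcal{P}(\alpha,\beta)$.
Then $\Phi_p$ has the $(p^{\tau+\beta},\,18p^{\tau-1/2})$-RIP for every $\tau\geq\alpha+\beta$.
\end{theorem}

This contains the first main theorem of \cite{S2021}.
Indeed, assume Conjecture~\ref{conj-pgc}, let $0<\alpha<1/2$, and choose any $0<\beta_0\leq\beta(\alpha)$ with $\alpha+\beta_0<1/2$, as is done there.
For $p>p(\alpha)$ and each $\tau$ in the non-empty range
\[
  \max\Bigl\{\alpha+\beta_0,\ \frac12-\beta_0\Bigr\}<\tau<\frac12,
\]
Theorem~\ref{thm-main1} with $\beta=\beta_0$ gives the $(p^{\tau+\beta_0},p^{\tau-1/2+o(1)})$-RIP, the factor $p^{o(1)}$ being just $18$.
In particular, $\Phi_p$ has the $(p^\gamma,o(1))$-RIP with $\gamma=\tau+\beta_0>1/2$.

We need two lemmas.
The first is the usual computation of the Gram matrix, as in \cite{BMM2017} and \cite{S2021}.
Define a matrix $C=(c_{s,t})_{s,t\in V}$ with entries in $\{0,\pm1\}$ by
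\[
  c_{s,t}:=\chi(s-t),\qquad c_{\infty,t}:=1,\qquad c_{s,\infty}:=\zeta^2,\qquad c_{\infty,\infty}:=0
  \qquad(s,t\in\mathbb{F}_p),
\]
and let $C_U$ be its principal submatrix indexed by $U\subset V$.

\begin{lemma}
\label{lem-gram}
The matrix $\zeta C$ is Hermitian.
Moreover, $\Phi_p$ has the $(K,\delta)$-RIP if and only if, for all $U\subset V$ with $|U|\leq K$, every eigenvalue of $C_U$ has modulus at most $\delta\sqrt p$.
\end{lemma}

\begin{proof}
For distinct $s,t\in\mathbb{F}_p$, formula (\ref{eq-gauss}) gives
\[
  \phi_s^T\overline{\phi_t}
  =\frac1p\Bigl(1+2\sum_{b\in Q_p}\psi\bigl((s-t)b\bigr)\Bigr)
  =\frac1p\sum_{x\in\mathbb{F}_p}\psi\bigl((s-t)x^2\bigr)
  =\frac{\zeta c_{s,t}}{\sqrt p}.
\]
The products involving $\phi_\infty$ are read off from the first row, and we obtain $\Phi_p^T\overline{\Phi_p}-I=\zeta C/\sqrt p$.
Hence $\zeta C$ is Hermitian.
For $\mathbf{z}$ supported on $U$, the difference $\|\Phi_p\mathbf{z}\|^2-\|\mathbf{z}\|^2$ is the value at $\overline{\mathbf{z}}$ of the Hermitian form with matrix $\zeta C_U/\sqrt p$, so the spectral theorem finishes the proof.
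\end{proof}

The second lemma is the main point.
It bounds the eigenvalues of a matrix by its sums over rectangles with few rows.

\begin{lemma}
\label{lem-eigen}
Let $B=(b_{s,t})_{s,t\in U}$ be a real square matrix with entries in $[-1,1]$, and let $\ell$ be a positive integer.
Suppose that
\begin{equation}
\label{eq-rect}
  \Bigl|\sum_{s\in S,\,t\in T}b_{s,t}\Bigr|\leq D
\end{equation}
for all disjoint $S,T\subset U$ with $|S|\leq\ell$.
Then every eigenvalue $\lambda\in\mathbb{C}$ of $B$ satisfies $|\lambda|\leq\ell+8D/\ell$.
\end{lemma}

\begin{proof}
Take an eigenvector $\mathbf{x}$ for $\lambda$, and let $R\subset U$ index $\ell$ of its coordinates of largest modulus (let $R=U$ if $|U|<\ell$).
Scale $\mathbf{x}$ so that $\sum_{s\in R}|x_s|=\ell$.
Then $|x_t|\leq1$ for all $t\in U\setminus R$.

Put $y_s:=\sum_{t\in U\setminus R}b_{s,t}x_t$.
Row $s$ of the equation $\lambda\mathbf{x}=B\mathbf{x}$ gives $|\lambda||x_s|\leq\ell+|y_s|$, and summing over $s\in R$ yields
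\begin{equation}
\label{eq-sumrows}
  |\lambda|\,\ell\leq\ell^2+\sum_{s\in R}|y_s|.
\end{equation}
Consider the four subsets of $R$ defined by $\operatorname{Re}y_s>0$, $\operatorname{Re}y_s<0$, $\operatorname{Im}y_s>0$ and $\operatorname{Im}y_s<0$.
Since $|y_s|\leq|\operatorname{Re}y_s|+|\operatorname{Im}y_s|$, one of them, say $S$, satisfies the first inequality in
\begin{equation}
\label{eq-signs}
  \sum_{s\in R}|y_s|
  \leq4\,\Bigl|\sum_{s\in S}y_s\Bigr|
  \leq4\sum_{t\in U\setminus R}\Bigl|\sum_{s\in S}b_{s,t}\Bigr|
  \leq8D.
\end{equation}
The second inequality uses $|x_t|\leq1$.
For the third, split $U\setminus R$ in two according to the sign of the inner sum, and apply (\ref{eq-rect}) to each part.
The lemma follows from (\ref{eq-sumrows}) and (\ref{eq-signs}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main1}]
Put $K:=p^{\tau+\beta}$ and $\ell:=\lceil p^{\alpha+\beta}\rceil$, so that
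\[
  K\leq p^\alpha K\leq p^{-\beta}\ell K=\ell p^\tau.
\]
Let $U\subset V$ with $|U|\leq K$, and let $S,T\subset U$ be disjoint with $|S|\leq\ell$.
If $S,T\subset\mathbb{F}_p$, then the sum of $c_{s,t}$ over $S\times T$ has modulus at most $\ell p^\tau$, because either (\ref{eq-pgc}) applies or the sum has at most $p^\alpha K$ terms.
In general, $\infty$ lies in at most one of $S$ and $T$, and adds at most $K$ terms.
Thus Lemma~\ref{lem-eigen} applies to $C_U$ with $D=2\ell p^\tau$, and every eigenvalue $\lambda$ of $C_U$ satisfies
\[
  |\lambda|\leq\ell+16p^\tau\leq18p^\tau.
\]
The theorem now follows from Lemma~\ref{lem-gram}.
\end{proof}

\begin{remark}
\label{rmk-credit}
The ingredients of Lemma~\ref{lem-eigen} are familiar.
For $\ell=1$, step (\ref{eq-sumrows}) is Gershgorin's argument.
Separating the largest coordinates of a vector is standard in compressed sensing (e.g. \cite{Ca2008}), and (\ref{eq-signs}) is a form of the comparison between the cut norm and the $\ell_\infty\to\ell_1$ norm, which goes back to Frieze and Kannan~\cite{FK1999}.

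The closest statement we know is due to Nikiforov~\cite[Theorem 3]{N2009}: a real matrix $B$ with entries in $[-1,1]$ has operator norm at most $2\sqrt{D_*}$, where $D_*$ is the largest modulus of a sum over {\it any} rectangle.
He proves it by applying the row-sum bound to $B^TB$ and then using the same comparison of norms.
For $U\subset\mathbb{F}_p$ with $|U|=K\geq p^{\alpha+\beta}$, the property $\mathcal{P}(\alpha,\beta)$ gives $D_*\leq p^{-\beta}K^2$ for $C_U$, and hence the norm bound $2p^{-\beta/2}K$.
This already passes the bottleneck, but it gives sparsity $p^{\tau+\beta/2}$ in place of $p^{\tau+\beta}$.
Lemma~\ref{lem-eigen} keeps the full exponent because it involves only rectangles with at most $\ell$ rows.
\end{remark}

\begin{remark}
\label{rmk-range}
The same lemma also covers a range of exponents not reached in \cite{S2021}: the property $\mathcal{P}(\alpha,\beta)$ implies the $(p^{\tau+\beta},82p^{\tau-1/2})$-RIP whenever $\max\{\alpha,\beta\}<\tau<1/2$.

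To see this, put $K:=p^{\tau+\beta}$ and $\ell:=\lceil p^\tau\rceil$.
If $S\subset\mathbb{F}_p$ and $|S|\leq p^\alpha$, choose $W\subset\mathbb{F}_p\setminus S$ of size $\ell$, which is possible as $\lfloor\sqrt p\rfloor+\lceil\sqrt p\,\rceil\leq p$.
A sum over $S$ is then the difference of sums over $S\cup W$ and $W$, and both sets have size greater than $p^\alpha$.
Treating $T$ likewise, we deduce from (\ref{eq-pgc}) that
\[
  \Bigl|\sum_{s\in S,\,t\in T}\chi(s-t)\Bigr|\leq p^{-\beta}(|S|+2\ell)(|T|+2\ell)
  \qquad\text{for all }S,T\subset\mathbb{F}_p.
\]
For $\ell\leq|U|\leq K$, Lemma~\ref{lem-eigen} therefore applies to $C_U$ with $D=9p^{-\beta}\ell K+K\leq10\ell p^\tau$, and gives $|\lambda|\leq82p^\tau$.
For $|U|<\ell$, the trivial bound $|\lambda|\leq|U|$ suffices.
\end{remark}

\section{Transitive subtournaments of the Paley tournament}
\label{sect-main2}
For $p\equiv3\pmod4$, the {\it Paley tournament} $T_p$ has vertex set $\mathbb{F}_p$, and its arcs are the pairs $(s,t)$ with $\chi(s-t)=1$.
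The second main theorem of \cite{S2021} can be put in the following form.

\begin{theorem}
\label{thm-main2}
Let $p\equiv3\pmod4$ be a prime, and suppose that $\Phi_p$ has the $(K,\delta)$-RIP with $K\geq\delta\sqrt{3p}+2$.
Then every transitive subtournament of $T_p$ has at most $\delta\sqrt{3p}+1$ vertices.
\end{theorem}

If $K=p^{\tau+\beta_0}$ and $\delta=p^{\tau-1/2+o(1)}$ with fixed $\tau,\beta_0>0$, then the condition on $K$ holds for large $p$, and we recover the bound $\sqrt3\,p^{\tau+o(1)}+1$ of \cite{S2021}.
We use Satake's test vector, the all-one vector $\mathbf{1}$.
However, we do not need to square the matrix, to distinguish cases, or to quote an earlier bound on the size of the subtournament.

\begin{proof}[Proof of Theorem~\ref{thm-main2}]
Suppose that there is a larger transitive subtournament.
After deleting vertices, we may assume that its vertex set $U$ has size $u$ with $\delta\sqrt{3p}+1<u\leq K$.
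When $U$ is listed in its transitive order, row $j$ of $C_U$ has sum $(u-j)-(j-1)$.
By Lemma~\ref{lem-gram}, the Hermitian matrix $\zeta C_U$ has operator norm at most $\delta\sqrt p$, so
\[
  \frac{u(u^2-1)}{3}=\sum_{j=1}^u(u+1-2j)^2=\|C_U\mathbf{1}\|^2\leq\delta^2pu.
\]
Thus $u^2\leq3\delta^2p+1$, which contradicts $u>\delta\sqrt{3p}+1$.
\end{proof}

\begin{remark}
A bound of the form $o(\sqrt p)$ now also follows unconditionally from a preprint of Cochrane~\cite[Proposition 1.3]{Co2026}.
He shows that $\min\{|A|,|B|\}<10((p-1)/2)^{2/5}$ whenever $A+B\subset Q_p\cup\{0\}$.
Taking $A$ and $-B$ to be the first and second halves of a transitive subtournament shows that it has $O(p^{2/5})$ vertices.
His result excludes large rectangles on which $\chi(s-t)$ is constant, but it does not provide the power saving in (\ref{eq-pgc}), which remains a hypothesis in Theorem~\ref{thm-main1}.
\end{remark}

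\end{document}
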